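\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Kh}{\mathsf{Kh}}
\newcommand{\LKh}{\mathsf{L}_{\Kh}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ts}[1]{\llbracket #1 \rrbracket}
\newcommand{\leads}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\SE}{SE}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Knowing How, Pair by Pair:\\ A Short Proof that Satisfiability is in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Knowing How, Pair by Pair}
\institute{}
\maketitle

\begin{abstract}
We revisit the satisfiability problem for Wang's single-agent logic of `knowing how', with linear plans over a denumerable set of actions. Areces et al.\ placed this problem in $\Sigma_2^P$ in 2023, and the bound was lowered to $\NP$ in 2026. We give a short, self-contained proof of the $\NP$ bound, and hence of the $\Sigma_2^P$ bound. The proof is a direct translation into propositional logic, with four constraint schemas. It needs no normal form, no closure computation and no intermediate modal logic.

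\keywords{Knowing How \and Complexity \and Propositional Translation.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Besides knowing facts, an agent may know how to bring something about. Wang~\cite{Wang15,Wang18} formalized this kind of knowledge with a binary modality. The formula $\Kh(\alpha,\beta)$ holds when a single finite sequence of actions, started at any $\alpha$-state, never gets stuck and always ends at a $\beta$-state. We call the resulting logic $\LKh$. It has a complete axiomatization and is decidable~\cite{Wang15,Wang18}. Its model-checking problem is \textsf{PSpace}-complete~\cite{DF23}, so guessing a small model and running a model checker on it does not give a good bound for satisfiability.

Two better bounds are known. Areces, Cassano, Castro, Fervari and Saravia \cite[Thm.~1]{ACCFS23} proved that satisfiability is in $\Sigma_2^P$. They first remove nested modalities. They then treat positive, negative and mixed conjunctions of $\Kh$-formulas in turn, computing two fixpoints with a propositional oracle. Together with Barcel\'o and Demri, four of these authors later proved that the problem is $\NP$-complete and that satisfiable formulas have polynomial-size models~\cite{ABCCDF26}. That proof is the simplest we know of. It keeps the three kinds of unnested conjunctions and translates each into the modal logic S5 \cite[Lemmas~2--4]{ABCCDF26}. In the mixed case, the translation has a disjunct for every set $D$ of pairs of positive conjuncts, built from the reflexive-transitive closure of the complement of~$D$. A further step passes from conjunctions to arbitrary formulas, and the complexity bound rests on Ladner's theorem for S5~\cite{Ladner77}.

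Our contribution is a simpler proof of these bounds. Given a formula $\varphi$, we introduce a propositional variable for $\Kh(\alpha,\beta)$ for \emph{every} pair of subformulas $\alpha,\beta$, whether or not $\Kh(\alpha,\beta)$ occurs in $\varphi$. Inclusions between truth sets, abilities asserted by $\varphi$, and their compositions then belong to one relation, and it is enough to require that this relation be transitive. The same pairs serve as the states of a model. Nested and negated modalities are covered by an ordinary induction on formulas. In this way the normal form, the three cases, the closures and the passage through S5 all disappear.

The ingredients come from earlier work. Our first three constraints are finite counterparts of Wang's axioms \texttt{EMP}, \texttt{COMPKh} and \texttt{TU}~\cite{Wang15}. Our actions are those of his canonical model, also used in~\cite{ACCFS23,ABCCDF26}, and our induction on plans is a short form of the one in his truth lemma. Keeping one state for each existential requirement is the usual selection argument for S5~\cite{Ladner77}, applied to another knowing how logic in~\cite{AFSV21}. Certifying failed inclusions by states, in place of oracle calls, is the key step of~\cite{ABCCDF26}. What we add is the encoding that merges these ideas into a single reduction.

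Sec.~\ref{sec:logic} recalls the logic. Sec.~\ref{sec:upper} presents the translation and proves it correct. Sec.~\ref{sec:final} closes with some comments on the method.

\section{The Logic of Knowing How}
\label{sec:logic}

As in~\cite{ACCFS23}, we fix denumerable sets $\Prop$ of \emph{proposition symbols} and $\Act$ of \emph{action symbols}. A \emph{plan} is an element of $\Act^*$, and $\varepsilon$ is the empty plan.

\begin{definition}
The \emph{formulas} of $\LKh$ are generated by
\[
\alpha,\beta ::= p \mid \neg\alpha \mid \alpha\lor\beta \mid \Kh(\alpha,\beta)
\qquad (p\in\Prop).
\]
The other Boolean connectives are abbreviations. In particular, $\bot$ is $\neg(p_0\lor\neg p_0)$ for a fixed $p_0\in\Prop$. The length of $\alpha$ is written $|\alpha|$.
\end{definition}

\begin{definition}
A \emph{model} is a triple $\M=\langle S,(R_a)_{a\in\Act},V\rangle$, where $S$ is a non-empty set of states, $R_a\subseteq S\times S$, and $V\colon\Prop\to 2^S$. We write $\dom R_a$ for the set of states that have an $R_a$-successor, and $R_a(X)$ for the image of $X\subseteq S$ under $R_a$. For plans, $R_\varepsilon(X)=X$ and $R_{a\pi}(X)=R_\pi(R_a(X))$.
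\end{definition}

\begin{definition}
A plan $\pi=a_1\dots a_\ell$ is \emph{strongly executable} at a state $s$ iff $R_{a_1\dots a_i}(\{s\})\subseteq\dom R_{a_{i+1}}$ for all $0\le i<\ell$. The set of such states is $\SE(\pi)$. For $X,Y\subseteq S$, we write
\[
X\leads{\pi}Y \quad\text{iff}\quad X\subseteq\SE(\pi)\ \text{ and }\ R_\pi(X)\subseteq Y.
\]
\end{definition}

This is strong executability as defined in~\cite{Wang15,ABCCDF26}.\footnote{In \cite[Def.~4]{ACCFS23} the range of $i$ is printed as starting at $1$. The examples and proofs of that paper include the case $i=0$, as we do.}

\begin{definition}
The \emph{truth set} $\ts{\alpha}$ of a formula in a model $\M$ is given by $\ts{p}=V(p)$, $\ts{\neg\alpha}=S\setminus\ts{\alpha}$, $\ts{\alpha\lor\beta}=\ts{\alpha}\cup\ts{\beta}$, and
\[
\ts{\Kh(\alpha,\beta)}=
\begin{cases}
S & \text{if } \ts{\alpha}\leads{\pi}\ts{\beta} \text{ for some plan } \pi,\\
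\emptyset & \text{otherwise.}
\end{cases}
\]
A formula $\varphi$ is \emph{satisfiable} iff $\ts{\varphi}\neq\emptyset$ in some model.
\end{definition}

We need only the following elementary facts about plans.

\begin{proposition}\label{prop:plans}
In any model, for all $X,Y,Z\subseteq S$, actions $a$, and plans $\pi,\rho$:
\begin{enumerate}
\item[(P1)] $X\leads{\varepsilon}Y$ iff $X\subseteq Y$;
\item[(P2)] $X\leads{a\pi}Y$ iff $X\subseteq\dom R_a$ and $R_a(X)\leads{\pi}Y$;
\item[(P3)] if $X\leads{\pi}Y$ and $Y\leads{\rho}Z$, then $X\leads{\pi\rho}Z$;
\item[(P4)] if $X\leads{\pi}\emptyset$, then $X=\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
(P1) holds since $\SE(\varepsilon)=S$. For (P2), unfold $X\subseteq\SE(a\pi)$: the case $i=0$ says $X\subseteq\dom R_a$, and the cases $i>0$ say $R_a(X)\subseteq\SE(\pi)$.

We prove (P3) and (P4) by induction on $\pi$. If $\pi=\varepsilon$, both follow from (P1), because $Y\leads{\rho}Z$ is preserved when $Y$ shrinks. Let $\pi=a\pi'$, so that $X\subseteq\dom R_a$ by (P2). For (P3), the induction hypothesis gives $R_a(X)\leads{\pi'\rho}Z$, and we apply (P2) again. For (P4), it gives $R_a(X)=\emptyset$, and hence $X=\emptyset$. \qed
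\end{proof}

\section{An NP Upper Bound for Satisfiability in $\LKh$}
\label{sec:upper}

Fix a formula $\varphi$, of any modal depth. Let $\Gamma$ consist of the subformulas of $\varphi$ and those of $\bot$. Put $n=|\Gamma|\le|\varphi|+4$ and $W=\Gamma\times\Gamma$. We think of each pair $(\alpha,\beta)\in W$ as a state, whose task is to satisfy $\alpha\land\neg\beta$ if $\Kh(\alpha,\beta)$ fails.

\begin{definition}\label{def:tr}
Take distinct propositional variables $k_{\alpha,\beta}$, for $\alpha,\beta\in\Gamma$, and $x_{p,w}$, for $p\in\Gamma\cap\Prop$ and $w\in W$. For $\alpha\in\Gamma$ and $w\in W$, define the propositional formula $\alpha^w$ by
\[
p^w=x_{p,w},\quad
(\neg\alpha)^w=\neg\alpha^w,\quad
(\alpha\lor\beta)^w=\alpha^w\lor\beta^w,\quad
\Kh(\alpha,\beta)^w=k_{\alpha,\beta}.
\]
The \emph{translation} $\tr(\varphi)$ is the conjunction of the following constraints, for all $\alpha,\beta,\gamma\in\Gamma$ and $w\in W$:
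\begin{align}
&\neg k_{\alpha,\beta}\to\bigl(\alpha^{(\alpha,\beta)}\land\neg\beta^{(\alpha,\beta)}\bigr) \tag{C1}\\
&(k_{\alpha,\beta}\land k_{\beta,\gamma})\to k_{\alpha,\gamma} \tag{C2}\\
&k_{\alpha,\bot}\to\neg\alpha^{w} \tag{C3}\\
&\neg k_{\varphi,\bot}. \tag{C4}
\end{align}
\end{definition}

Read $\alpha^w$ as ``$\alpha$ holds at $w$''. Then (C1) says that if no plan works, the empty plan fails at the designated state. (C2) says that plans compose. (C3) says that no plan leads from an existing state to $\bot$. Finally, (C4) asks for a $\varphi$-state.

\begin{example}
Let $\varphi=\Kh(p,q)\land\Kh(q\lor r,t)\land\neg\Kh(p,t)$. By (C4) and (C1), $\tr(\varphi)$ entails $\varphi^{(\varphi,\bot)}$, that is, $k_{p,q}\land k_{q\lor r,t}\land\neg k_{p,t}$. For the pair $(q,q\lor r)$, the consequent of (C1) is contradictory, so $\tr(\varphi)$ also entails $k_{q,q\lor r}$. Two uses of (C2) now yield $k_{p,t}$. Thus $\tr(\varphi)$ is unsatisfiable.
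\end{example}

We first turn a model into a truth assignment.

\begin{proposition}\label{prop:forth}
If $\varphi$ is satisfiable, then so is $\tr(\varphi)$.
\end{proposition}

\begin{proof}
Take a model in which $\ts{\varphi}\neq\emptyset$. For each $w=(\alpha,\beta)\in W$, choose a state $s_w\in\ts{\alpha}\setminus\ts{\beta}$ if there is one, and let $s_w$ be any state otherwise. Make $x_{p,w}$ true iff $s_w\in V(p)$, and make $k_{\alpha,\beta}$ true iff $\ts{\Kh(\alpha,\beta)}=S$. Then, for all $\alpha\in\Gamma$ and $w\in W$,
\[
\alpha^w \text{ is true}\quad\text{iff}\quad s_w\in\ts{\alpha}.
\]
Indeed, this holds for proposition symbols by definition, it holds for $\Kh$-formulas because their truth sets are $S$ or $\emptyset$, and it is preserved by $\neg$ and $\lor$.

If $k_{\alpha,\beta}$ is false, then $\ts{\alpha}\not\subseteq\ts{\beta}$ by (P1), so $s_{(\alpha,\beta)}\in\ts{\alpha}\setminus\ts{\beta}$. This gives (C1). Next, (P3) gives (C2). Finally, if $k_{\alpha,\bot}$ is true, then $\ts{\alpha}=\emptyset$ by (P4). This gives (C3) and, as $\ts{\varphi}\neq\emptyset$, also (C4). \qed
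\end{proof}

Conversely, a satisfying assignment describes a model on $W$.

\begin{proposition}\label{prop:back}
If $\tr(\varphi)$ is satisfiable, then $\varphi$ is satisfiable in a model with $n^2$ states.
\end{proposition}

\begin{proof}
Fix an assignment satisfying $\tr(\varphi)$. For $\alpha,\beta\in\Gamma$, write $\alpha\preceq\beta$ iff $k_{\alpha,\beta}$ is true, and let $T(\alpha)=\{w\in W\mid\alpha^w\text{ is true}\}$. Note that $T(\bot)=\emptyset$. By (C2), $\preceq$ is transitive. By (C1),
\begin{equation}
T(\alpha)\subseteq T(\beta)\quad\text{implies}\quad\alpha\preceq\beta. \tag{$\dagger$}
\end{equation}
Define a model with set of states $W$ and with $V(p)=T(p)$ for $p\in\Gamma\cap\Prop$. For each pair $\gamma\preceq\delta$, take a separate action symbol $a_{\gamma,\delta}$ and put
\[
R_{a_{\gamma,\delta}}=T(\gamma)\times T(\delta).
\]
All other proposition and action symbols are interpreted as $\emptyset$. We claim that, for all $\alpha,\beta\in\Gamma$,
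\begin{equation}
\alpha\preceq\beta\quad\text{iff}\quad T(\alpha)\leads{\pi}T(\beta)\text{ for some plan }\pi. \tag{$\ddagger$}
\end{equation}

\noindent
($\Rightarrow$) Let $\alpha\preceq\beta$. If $T(\beta)\neq\emptyset$, the one-step plan $a_{\alpha,\beta}$ works. If $T(\beta)=\emptyset$, then $\beta\preceq\bot$ by ($\dagger$), and so $\alpha\preceq\bot$. By (C3), $T(\alpha)=\emptyset$, and the empty plan works.

\medskip\noindent
($\Leftarrow$) We use induction on the length of $\pi$, for all $\alpha$ at once. If $T(\alpha)\subseteq T(\beta)$, apply ($\dagger$). Otherwise $T(\alpha)\neq\emptyset$ and, by (P1), $\pi$ has the form $a\rho$. By (P2),
\[
T(\alpha)\subseteq\dom R_a \quad\text{and}\quad R_a(T(\alpha))\leads{\rho}T(\beta).
\]
In particular $R_a\neq\emptyset$, so $a=a_{\gamma,\delta}$ for some $\gamma\preceq\delta$. Hence $\emptyset\neq T(\alpha)\subseteq T(\gamma)$, and therefore $R_a(T(\alpha))=T(\delta)$. Now ($\dagger$) gives $\alpha\preceq\gamma$, and the induction hypothesis gives $\delta\preceq\beta$. Thus $\alpha\preceq\gamma\preceq\delta\preceq\beta$, and transitivity completes the proof of ($\ddagger$).

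\medskip
It follows by induction on $\theta\in\Gamma$ that $\ts{\theta}=T(\theta)$. The atomic and Boolean cases are immediate. Let $\theta=\Kh(\alpha,\beta)$. By the induction hypothesis and ($\ddagger$), $\ts{\theta}$ is $W$ if $\alpha\preceq\beta$, and $\emptyset$ otherwise. The same is true of $T(\theta)$, since $\theta^w=k_{\alpha,\beta}$.

Finally, (C4) and ($\dagger$) give $T(\varphi)\not\subseteq T(\bot)$. Hence $\ts{\varphi}=T(\varphi)\neq\emptyset$. \qed
\end{proof}

The two propositions yield the main theorems of~\cite{ACCFS23} and~\cite{ABCCDF26}.

\begin{theorem}\label{thm:main}
The satisfiability problem for $\LKh$, over a denumerable set of actions, is $\NP$-complete. In particular, it is in $\Sigma_2^P=\NP^{\NP}$. Moreover, every satisfiable formula $\varphi$ is satisfiable in a model with at most $(|\varphi|+4)^2$ states.
\end{theorem}

\begin{proof}
The formula $\tr(\varphi)$ has $O(n^3)$ conjuncts, each with $O(|\varphi|)$ occurrences of variables and connectives, and it can be written down in polynomial time. By Props.~\ref{prop:forth} and~\ref{prop:back}, it is satisfiable iff $\varphi$ is. Guessing an assignment and evaluating $\tr(\varphi)$ is therefore an $\NP$ procedure, and $\NP\subseteq\Sigma_2^P$. The same propositions give the bound on the number of states. For hardness, the restriction of the problem to $\Kh$-free formulas is propositional satisfiability, which is $\NP$-hard~\cite{Cook71}. \qed
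\end{proof}

One state for every pair may look wasteful. Our last example, which plays no part in the proof above, shows that quadratically many states can be necessary.

\begin{example}
Write $\mathsf{A}\alpha$ for $\Kh(\neg\alpha,\bot)$. By (P1) and (P4), it says that $\alpha$ holds at every state. For $m\ge2$ and $1\le i\le m$, put $r_i=p_i\land\neg p_{i+1}$ and $c_i=q_i\land\neg q_{i+1}$. Let $\varphi_m$ be the conjunction of $\neg\Kh(r_1,\neg c_1)$ with
\[
\bigwedge_{i=1}^{m}\bigl(\mathsf{A}(p_{i+1}\to p_i)\land\mathsf{A}(q_{i+1}\to q_i)\land\Kh(r_1,r_i)\land\Kh(\neg c_i,\neg c_1)\bigr).
\]
This formula has $O(m)$ symbols. In any model of it, the sets $\ts{r_i}$ are pairwise disjoint, and so are the sets $\ts{c_j}$. Each $\ts{r_i}$ meets each $\ts{c_j}$, since otherwise $\ts{r_i}\subseteq\ts{\neg c_j}$, and (P1) and (P3) would give $\Kh(r_1,\neg c_1)$. So the model has at least $m^2$ states.

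To satisfy $\varphi_m$, take $S=\{1,\dots,m\}^2$. Let $p_i$ hold at $(x,y)$ iff $i\le x$, and let $q_j$ hold there iff $j\le y$. Then $\ts{r_i}$ is row $i$ and $\ts{c_j}$ is column $j$. Use one action for each relation $\ts{r_1}\times\ts{r_i}$ and one for each relation $\ts{\neg c_j}\times\ts{\neg c_1}$. No action of the second kind is executable on a whole row. Hence every plan that is strongly executable on row $1$ maps it onto a whole row, which meets column $1$. Thus $\Kh(r_1,\neg c_1)$ fails, and the other conjuncts hold by construction.
\end{example}

\section{Final Remarks}
\label{sec:final}

We have reduced satisfiability in $\LKh$ directly to propositional satisfiability. The proof also shows why the cost of model checking does not arise. In the model of Prop.~\ref{prop:back}, a plan that is strongly executable on a set $T(\alpha)$ maps it onto another set $T(\delta)$. Only $n$ sets of states matter, whereas in an arbitrary model plans may reach exponentially many.

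The translation offers a route to the implementation proposed in~\cite{ACCFS23}. One call to a propositional solver decides a formula, and a satisfying assignment spells out a model. We have not tested this in practice. It would also be interesting to know whether variables indexed by triples of subformulas give a similar treatment of knowing how with intermediate constraints~\cite{LW17}, whose complexity is raised as a question in~\cite{ABCCDF26}.

\begin{thebibliography}{9}

\bibitem{ABCCDF26}
Areces, C., Barcel\'o, P., Cassano, V., Castro, P.F., Demri, S., Fervari, R.: Satisfiability for knowing how over linear plans is NP-complete. arXiv:2605.19819 (2026)

\bibitem{ACCFS23}
Areces, C., Cassano, V., Castro, P.F., Fervari, R., Saravia, A.R.: How easy it is to know how: An upper bound for the satisfiability problem. In: JELIA 2023. Complete version: arXiv:2309.17094 (2023)

\bibitem{AFSV21}
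Areces, C., Fervari, R., Saravia, A.R., Vel\'azquez-Quesada, F.R.: Uncertainty-based semantics for multi-agent knowing how logics. In: TARK 2021. EPTCS, vol.~335, pp. 23--37 (2021)

\bibitem{Cook71}
Cook, S.A.: The complexity of theorem-proving procedures. In: STOC 1971. pp. 151--158. ACM (1971)

\bibitem{DF23}
Demri, S., Fervari, R.: Model-checking for ability-based logics with constrained plans. In: AAAI 2023. pp. 6305--6312. AAAI Press (2023)

\bibitem{Ladner77}
Ladner, R.E.: The computational complexity of provability in systems of modal propositional logic. SIAM Journal on Computing \textbf{6}(3), 467--480 (1977)

\bibitem{LW17}
Li, Y., Wang, Y.: Achieving while maintaining: A logic of knowing how with intermediate constraints. In: ICLA 2017. pp. 154--167. LNCS, Springer (2017)

\bibitem{Wang15}
Wang, Y.: A logic of knowing how. In: LORI 2015. pp. 392--405. LNCS, Springer (2015). arXiv:1505.06651

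\bibitem{Wang18}
Wang, Y.: A logic of goal-directed knowing how. Synthese \textbf{195}(10), 4419--4439 (2018)

\end{thebibliography}

\end{document}
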